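# Descent cones and multiplier rules with the upper Hadamard derivative for nonsmooth equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite dimensional multiobjective programs with inequalities, equalities and a convex set constraint, whose data are continuous near the solution and calm at it. The homology of descent cones defines an increasing family of subdifferentials, in general nonconvex. The first is the upper Hadamard subdifferential, and the closed convex hull of the last is the subdifferential given by the deconvolution of the upper Hadamard derivative. We prove a Fritz John rule for the whole Lagrangian and determine the smallest member of the family for which it holds. For equalities given by the sum of a Lipschitz map and a continuous map differentiable at the point, we also compute the cone of attainable directions under a regularity condition on the deconvolution.

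*Keywords:* Multiobjective optimization; Upper Hadamard derivative; Deconvolution; Lyusternik theorem; Lagrange multipliers

## 1. Introduction

This paper concerns necessary conditions for weak Pareto minima of

$$\text{(P)}\qquad \operatorname{Min} f(x)\quad\text{subject to } g(x)\le 0,\ h(x)=0,\ x\in Q,$$

with $Q\subset\mathbb R^n$ and with $f$, $g$, $h$ having $p$, $m$, $r$ real components.

A multiplier rule gains strength as its subdifferential shrinks, and equality constraints are the main obstacle to shrinking it. Halkin [5] treated equalities that are continuous near the solution and Fréchet differentiable at it. Ioffe [6] treated Lipschitz data and a closed convex $Q$ with the Michel–Penot subdifferential. Ye [14] used that subdifferential for mixtures of differentiable and Lipschitz data, and Treiman [12] gave rules for Lipschitz data with the linear and Mordukhovich subdifferentials.

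Jiménez and Novo [7] proved a Lyusternik theorem for equalities of Halkin's type on a convex set. In their last section they use two subdifferentials derived from the upper Hadamard derivative. One, $\bar\partial$, is applied when this derivative is convex. The other, $\bar\partial^*$, comes from its deconvolution (see [4]) and can be strictly smaller than the Michel–Penot subdifferential. Both are applied only to $f$ and $g$.

This suggests a question. *Can the upper Hadamard derivative also handle nonsmooth equalities, and how much of $\bar\partial^*$ is then needed?* The difficulty is that $\bar\partial^*$ has no sum rule, and $\bar\partial^*$ of the Lagrangian is not upper semicontinuous in the multiplier.

For a function $F$ calm at $x_0$ we define sets

$$\bar\partial F(x_0)=\partial_0F(x_0)\subset\partial_1F(x_0)\subset\dots\subset\partial_nF(x_0)$$

and prove that the last one has closed convex hull $\bar\partial^*F(x_0)$. If $Q$ is convex and the data are continuous near a weak local Pareto minimum $x_0$ and calm at it, we show that some Lagrangian $L$ with a nonzero multiplier satisfies

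$$0\in\partial_kL(x_0)+N(Q,x_0),\qquad k=p+|J_0|+r+\dim N(Q,x_0)-1,$$

where $J_0$ is the active set. This value of $k$ cannot be lowered. In $\mathbb R^n$ the result improves Ioffe's rule in both hypothesis and conclusion. A variant with separate terms improves the multiplier rules of [7, Theorem 6.1].

The method has several antecedents. Vichery [13] defined a homological subdifferential through limits over nearby points; for Lipschitz functions its convex hull is Clarke's subdifferential. Our sets depend only on the directional derivative at $x_0$. Studying the set of pairs (multiplier, descent direction) is Agrachev's device for quadratic maps [1], and our bound on $k$ parallels the second order index conditions of [2, Chapter 20]. Lemma 4.3 is related to McClendon's selection theorems for open-graph multifunctions [9].

Section 2 fixes the notation and Section 3 studies the new subdifferentials. Section 4 contains the Lyusternik type results. Sections 5 and 6 give optimality conditions for convex and for arbitrary $Q$, and Section 7 compares them with earlier rules.

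## 2. Notations and preliminaries

We write $T(S,x_0)$ for the contingent cone, $D^*$ for the negative polar of $D$, and $N(S,x_0)=T(S,x_0)^*$. The dimension of a cone is that of its linear span. As in [7], the arcs defining the cone of attainable directions need not be continuous, so

$$A(S,x_0)=\{v:\operatorname{dist}(x_0+tv,S)=o(t)\text{ as }t\to0^+\}.$$

We put $H=h^{-1}(0)$ and $J_0=\{j:g_j(x_0)=0\}$. A feasible $x_0$ is a weak local Pareto minimum if no feasible $x$ near $x_0$ satisfies $f_i(x)<f_i(x_0)$ for all $i$.

A map $F$ is *calm* at $x_0$ if $|F(x)-F(x_0)|\le c|x-x_0|$ near $x_0$ for some $c$. Let $\mathcal P$ be the class of upper semicontinuous, positively homogeneous $\varphi:\mathbb R^n\to\mathbb R$ with $|\varphi(v)|\le c|v|$ for some $c$. If $F$ is real and calm at $x_0$, its upper Hadamard derivative

$$\bar dF(x_0,v)=\limsup_{(t,u)\to(0^+,v)}\frac{F(x_0+tu)-F(x_0)}t$$

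belongs to $\mathcal P$. If $F$ is vector valued and calm, then $\bar d\langle y,F\rangle(x_0,v)$ is $c|v|$-Lipschitz in $y$, and hence upper semicontinuous in $(y,v)$.

The deconvolution of $\varphi\in\mathcal P$ and its subdifferential are

$$\varphi^*(e)=\sup_w\,[\varphi(w+e)-\varphi(w)],\qquad \partial^*\varphi=\{\xi:\langle\xi,e\rangle\le\varphi^*(e)\ \ \forall e\}.$$

We set $\bar\partial^*F(x_0)=\partial^*\varphi$ and $\bar d^*F(x_0,\cdot)=\varphi^*$ for $\varphi=\bar dF(x_0,\cdot)$.

Singular homology $\mathsf H_i$ and compactly supported sheaf cohomology $\mathsf H^i_c$ have coefficients in an arbitrary fixed field. A space is *acyclic* if it has the homology of a point. If $Z$ is closed in an oriented manifold $X$, duality [11, Section 6.9] gives

$$\mathsf H_i(X,X\setminus Z)\cong \mathsf H_c^{\dim X-i}(Z).\tag{1}$$

A continuous map $Z\to Y$ of locally compact metric spaces has a Leray spectral sequence $\mathsf H_c^a(Y;\mathcal R^b)\Rightarrow\mathsf H_c^{a+b}(Z)$. The stalk of $\mathcal R^b$ at $y$ is $\mathsf H^b_c(Z_y)$, where $Z_y$ is the fibre [3, Chapter IV]. We need two standard consequences.

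**Lemma 2.1.** *Let $M$ be an oriented manifold, $Y\subset M$ a closed submanifold, $X=M\times\mathbb R^n$, and $Z\subset Y\times\mathbb R^n$ a closed set. If $\mathsf H_i(\mathbb R^n,\mathbb R^n\setminus Z_y)=0$ for all $y\in Y$ and $i\le k$, then $\mathsf H_i(X,X\setminus Z)=0$ for $i\le k+\dim M-\dim Y$.*

**Proof.** By (1), $\mathcal R^b=0$ for $b\ge n-k$. Also $\mathsf H^a_c(Y;\cdot)=0$ for $a>\dim Y$. Hence $\mathsf H^j_c(Z)=0$ for $j\ge n-k+\dim Y$, and (1) gives the claim. □

**Lemma 2.2.** *Let $W\subset\mathbb R^a\times\mathbb R^b$ be open and let $\pi$ be the projection to $\mathbb R^a$. If the nonempty fibres of $\pi|_W$ are acyclic, then $W$ and $\pi(W)$ have the same homology.*

**Proof.** Apply Lemma 2.1, for every $k$, with $M=Y=\pi(W)$ and $Z=(M\times\mathbb R^b)\setminus W$. □

## 3. Subdifferentials defined by descent cones

The *descent cone* of $\varphi\in\mathcal P$ is the open cone $\{\varphi<0\}$. Identifying vectors with linear functions, define

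$$\operatorname{ind}\varphi=\inf\{i\ge0:\mathsf H_i(\mathbb R^n,\{\varphi<0\})\ne0\},\qquad \partial_k\varphi=\{\xi:\operatorname{ind}(\varphi-\xi)\le k\}.$$

For $F$ calm at $x_0$ we put $\partial_kF(x_0)=\partial_k\varphi$ with $\varphi=\bar dF(x_0,\cdot)$.

The index is $0$ when the descent cone is empty, $1$ when it is disconnected, and $\infty$ when it is acyclic. A finite index is at most $n$ by (1), so $\partial_k=\partial_n$ for $k\ge n$. The set $\partial_0F(x_0)=\{\xi:\xi\le\bar dF(x_0,\cdot)\}$ is the upper Hadamard subdifferential $\bar\partial F(x_0)$. The next theorem identifies the other end of the family.

**Theorem 3.1.** *For every $\varphi\in\mathcal P$, the set $\partial_n\varphi$ is nonempty and its support function is $\varphi^*$. In particular, if $F$ is calm at $x_0$, then*

$$\operatorname{cl}\operatorname{co}\partial_nF(x_0)=\bar\partial^*F(x_0).$$

The proof rests on the following lemma.

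**Lemma 3.2.** *Let $Y\subset\mathbb R^n$ be nonempty, open, convex and disjoint from $\partial_n\varphi$. Then*

$$\Sigma_Y=\{v:|v|=1,\ \langle\xi,v\rangle\le\varphi(v)\ \ \forall\xi\in Y\}$$

*is nonempty and connected.*

**Proof.** The set $W=\{(\xi,v)\in Y\times\mathbb R^n:\varphi(v)<\langle\xi,v\rangle\}$ is open. Its fibre over each $\xi\in Y$ is acyclic, so $W$ is acyclic by Lemma 2.2. Its fibres over the points $v$ are convex, so its projection to the second factor is also acyclic.

This projection is homotopy equivalent to $S^{n-1}\setminus\Sigma_Y$. Since $S^{n-1}$ is not acyclic, $\Sigma_Y\neq\emptyset$. If $\Sigma_Y$ were disconnected, its complement would be empty for $n=1$. For $n\ge2$ it would have nonzero reduced homology in degree $n-2$, by Alexander duality. □

**Proof of Theorem 3.1.** Suppose $\langle\xi,e\rangle>\varphi^*(e)$, and put $\psi=\varphi-\xi$. Then $\psi^*(e)<0$ and

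$$\psi((1-s)w+se)\le(1-s)\psi(w)+s\psi^*(e),\qquad 0\le s\le1.$$

So $\{\psi<0\}$ is star-shaped about $e$, and $\xi\notin\partial_n\varphi$. This proves $\partial_n\varphi\subset\partial^*\varphi$.

Conversely, let $e\ne0$ and $a\in\mathbb R$ satisfy $\langle\xi,e\rangle\le a$ on $\partial_n\varphi$. We show that $\varphi^*(e)\le a$. Subtracting a linear function, we may assume $a=0$, and we must prove

$$\varphi(u)\le\varphi(u-e)\qquad\forall u.\tag{2}$$

We apply Lemma 3.2 three times.

First take $Y=\{\xi:\langle\xi,e\rangle>0\}$. The only possible element of $\Sigma_Y$ is $-e/|e|$, so $\varphi(-e)\ge0$.

Next, if $\varphi(e)>0$, take $Y=\{\xi:0<\langle\xi,e\rangle<\varphi(e)\}$. Then $\Sigma_Y=\{\pm e/|e|\}$, which is disconnected. Hence $\varphi(e)\le0$. Thus $t\mapsto\varphi(te)$ is nonincreasing, which gives (2) for $u\in\mathbb Re$.

Finally, for $u\notin\mathbb Re$ take $Y=\{\xi:\langle\xi,e\rangle>0,\ \langle\xi,u\rangle<\varphi(u)\}$. Its support function equals $\alpha\varphi(u)$ at $\alpha u-\beta e$ for $\alpha,\beta\ge0$, and is $+\infty$ elsewhere. So $\Sigma_Y$ lies in the arc from $u/|u|$ to $-e/|e|$ and contains both ends. Being connected, it contains the direction of $u-e$. This is (2).

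If $\partial_n\varphi$ were empty, every $a$ would be admissible, contrary to $\varphi^*(e)\ge\varphi(e)$. The theorem follows. □

**Theorem 3.3.** *If $\varphi,\psi\in\mathcal P$, then $\partial_n(\varphi+\psi)\subset\partial_n\varphi+\partial_n\psi$.*

**Proof.** After subtracting a linear function, it suffices to assume $0\notin\partial_n\varphi+\partial_n\psi$ and prove that $\{\varphi+\psi<0\}$ is acyclic. Consider the open set

$$W=\{(\xi,v,w):\varphi(v)+\psi(w)<\langle\xi,v-w\rangle\}.$$

Fix $\xi$, and let $U$ be the fibre of $W$ over it. One of the cones $V_1=\{\varphi-\xi<0\}$ and $V_2=\{\psi+\xi<0\}$ is acyclic, say $V_1$. The open sets $U_1=U\cap(V_1\times\mathbb R^n)$ and $U_2=U\cap(\mathbb R^n\times V_2)$ cover $U$ and meet in $V_1\times V_2$. Shrinking the other variable to $0$ deforms $U_i$ onto $V_i$. Therefore $V_1\times V_2\to U_2$ is a homology isomorphism. By excision $\mathsf H_*(U,U_1)=0$, so $U$ is acyclic.

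By Lemma 2.2, $W$ is acyclic. Its fibres over the points $(v,w)$ are convex, so its projection

$$\mathbb R^{2n}\setminus\{(v,v):v\in Z\},\qquad Z=\{\varphi+\psi\ge0\},$$

is acyclic too. Now (1) in $\mathbb R^{2n}$ gives $\mathsf H_c^*(Z)=0$, and (1) in $\mathbb R^n$ shows that $\mathbb R^n\setminus Z$ is acyclic. □

**Remark 3.4.**

(1) If $\bar dF(x_0,\cdot)$ is convex, all the descent cones involved are convex, so $\partial_kF(x_0)=\bar\partial F(x_0)$ for every $k$. At a point of Fréchet differentiability this is $\{\nabla F(x_0)\}$.

(2) Let $\varphi$ be the minimum of the support functions of nonempty compact convex sets $E_1,E_2$. Then

$$\partial_n\varphi=(E_1\cap E_2)\cup\big(\operatorname{co}(E_1\cup E_2)\setminus(E_1\cup E_2)\big).$$

Indeed, $\{\varphi-\xi<0\}$ is the union of two open convex cones. The $i$th is empty exactly when $\xi\in E_i$, and they are disjoint exactly when $\xi\in\operatorname{co}(E_1\cup E_2)$. So $\partial_n\varphi$ need not be convex or closed.

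(3) Theorem 3.3 concerns sums of derivatives, and does not extend to sums of functions. For the Lipschitz map $h(x)=\sin^2(\log|x|)\,(-|x_1|,|x_2|)$ on $\mathbb R^2$, with $h(0)=0$,

$$\bar d(h_1+sh_2)(0,v)=\max\{0,\ s|v_2|-|v_1|\}.$$

For $s>0$ the deconvolution has value $1$ at $(1,0)$, whereas $\bar\partial^*h_1(0)=\{0\}$ and $\bar\partial^*(sh_2)(0)=\{0\}\times[-s,s]$. Both the sum rule and upper semicontinuity in $s$ fail.

(4) Theorems 3.1 and 3.3 are pointwise counterparts of [13, Theorem 3.20 and Proposition 4.8]. For Lipschitz $\varphi$ the two settings are linked by the Fourier–Sato transform [8]; compare [13, Remark 3.18]. The proofs above also cover discontinuous $\varphi$.

## 4. A Lyusternik type theorem for nonsmooth equalities

In this section $r\ge1$, $Q$ is convex, and $x_0\in H\cap Q$. We first give a covering result and then a formula for the attainable directions.

**Theorem 4.1.** *Let $h$ be continuous near $x_0$ and calm at $x_0$, and put $k=r+\dim N(Q,x_0)-1$. Suppose that*

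$$0\notin\partial_k\langle\nu,h\rangle(x_0)+N(Q,x_0)\qquad\forall\nu\ne0.$$

*Then there is $\kappa>0$ such that, for all small $z\in\mathbb R^r$, the equation $h(x)=z$ has a solution $x\in Q$ with $|x-x_0|\le\kappa|z|$.*

**Theorem 4.2.** *Assume that:*

(a) *$h$ is the sum of a map Lipschitz near $x_0$ and a map continuous near $x_0$ and Fréchet differentiable at $x_0$;*

(b) *the following regularity condition holds:*

$$(\mathrm{RC}^*)\qquad 0\in\bar\partial^*\langle\nu,h\rangle(x_0)+N(Q,x_0)\ \Longrightarrow\ \nu=0.$$

*Then*

$$A(H\cap Q,x_0)=\Big\{v\in T(Q,x_0):\lim_{t\to0^+}h(x_0+tv)/t=0\Big\}.\tag{3}$$

*If $h$ is also directionally differentiable at $x_0$, this cone equals $T(H\cap Q,x_0)$.*

Both theorems, and those of the next two sections, use one solvability lemma.

**Lemma 4.3.** *Let $C\subset\mathbb R^\ell$, $\ell\ge2$, be a closed convex cone, and put $d=\dim C^*$ and $\Lambda=C^*\cap S^{\ell-1}$. Let $\sigma:\Lambda\times\mathbb R^n\to\mathbb R$ be upper semicontinuous, with $\sigma(y,\cdot)\in\mathcal P$ and $\operatorname{ind}\sigma(y,\cdot)\ge d$ for all $y\in\Lambda$. Then there is a closed ball $B\subset\mathbb R^n$ centred at $0$ such that $G_j(B)\cap D_j\ne\emptyset$ for all large $j$, whenever:*

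(a) *the maps $G_j:B\to\mathbb R^\ell$ are continuous and uniformly bounded;*

(b) *$\limsup_j\langle y,G_j(v_j)\rangle\le\sigma(y,v)$ for all $y\in\Lambda$ and all $v_j\to v$ in $B$;*

(c) *the sets $D_j$ are nonempty, closed and convex, and $\operatorname{dist}(u,D_j)\to0$ for all $u\in C$.*

**Proof.** Let $X=S^{\ell-1}\times\mathbb R^n$ and let $Z$ be the closed set $\{(y,v)\in\Lambda\times\mathbb R^n:\sigma(y,v)\ge0\}$. Then $\mathsf H_{\ell-1}(X,X\setminus Z)=0$. This is trivial for $d=0$. Otherwise it follows from Lemma 2.1, with $Y$ the unit sphere of the span of $C^*$ and $k=d-1$.

Hence some cycle in $X\setminus Z$ projects to the fundamental class of $S^{\ell-1}$. Its support $W_0$ is compact, and the projection $\pi:W_0\to S^{\ell-1}$ is not null-homotopic. Choose $B$ with $W_0\subset S^{\ell-1}\times B$.

For every continuous $\Theta:B\to S^{\ell-1}$ there is $v$ with $(\Theta(v),v)\in W_0$. Otherwise, normalizing $(1-s)y-s\Theta(v)$ would deform $\pi$ into a map that factors through $B$.

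Suppose that $G_j(B)\cap D_j=\emptyset$ along a subsequence. Let $P_j$ be the metric projection onto $D_j$, and take

$$\Theta_j(v)=\frac{G_j(v)-P_jG_j(v)}{|G_j(v)-P_jG_j(v)|}.$$

We obtain $(y_j,v_j)\in W_0$ such that

$$\langle y_j,G_j(v_j)\rangle\ge\langle y_j,u\rangle\qquad\forall u\in D_j.$$

Along a further subsequence, $(y_j,v_j)\to(y,v)\in W_0$ and $G_j(v_j)\to b$. By (c), $\langle y,b\rangle\ge\langle y,u\rangle$ for all $u\in C$. Thus $y\in\Lambda$ and $\langle y,b\rangle\ge0$. By (b), $\sigma(y,v)\ge0$, which contradicts $W_0\cap Z=\emptyset$. □

In the remaining proofs we take $x_0=0$. Since $Q$ need not be closed, fix $a\in\operatorname{ri}Q$ and put

$$Q_t=t^{-1}\big((1-t^2)\operatorname{cl}Q+t^2a\big),\qquad0<t<1.$$

These sets are closed and convex, and $tQ_t\subset Q$ by [10, Theorem 6.1]. If $u\in\operatorname{cone}Q$, then $u+ta\in Q_t$ for small $t$. Distance functions are 1-Lipschitz, so

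$$\operatorname{dist}(u,Q_t)\to0\ \text{ as }t\to0^+,\ \text{ uniformly on bounded subsets of }T(Q,0).\tag{4}$$

**Proof of Theorem 4.1.** Take $C=\{0\}\times T(Q,0)$ and

$$\sigma((\nu,\eta),v)=\bar d\langle\nu,h\rangle(0,v)+\langle\eta,v\rangle.$$

Here $d=k+1$. The index condition of Lemma 4.3 holds by hypothesis when $\nu\ne0$. It also holds when $\nu=0$, since the descent cone is then a half-space. Let $B$ be the resulting ball.

For any $t_j\to0^+$ and $z_j\to0$, the lemma applies to $G_j(v)=(h(t_jv)/t_j,v)$ and $D_j=\{z_j\}\times Q_{t_j}$. It gives $t_jz_j\in h(Q\cap t_jB)$ for large $j$. As the sequences are arbitrary, there is $\varepsilon>0$ such that $tz'\in h(Q\cap tB)$ whenever $0<t\le\varepsilon$ and $|z'|\le\varepsilon$. For $0<|z|\le\varepsilon^2$, take $t=|z|/\varepsilon$ and $z'=z/t$. □

**Proof of Theorem 4.2.** By (a), $h(x)=h^0(x)+o(|x|)$, where $h^0$ is $c$-Lipschitz near $0$ and $h^0(0)=0$. Hence $h(t_jv_j)=0$, $t_j\to0^+$ and $v_j\to v$ imply $h(t_jv)/t_j\to0$. This proves the inclusion $\subset$ in (3). It also reduces the last assertion to (3).

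Now let $v$ belong to the right side of (3), and put $\varphi_\nu=\bar d\langle\nu,h\rangle(0,\cdot)$. Since $\limsup_{t\to0^+}|h(tw)|/t\le c|w-v|$, we have $\varphi_\nu(v)=0$ and

$$|\varphi_\nu(w)-\varphi_{\nu'}(w')|\le c|\nu|\,|w-w'|+c|\nu-\nu'|\,|w'-v|.\tag{5}$$

We differentiate a second time, at $v$:

$$\psi_\nu(u)=\limsup_{s\to0^+}\varphi_\nu(v+su)/s.$$

By (5), $\psi_\nu\in\mathcal P$ and $\psi_\nu(u)$ is continuous in $(\nu,u)$. From $\varphi_\nu(v+su+se)\le\varphi_\nu(v+su)+s\varphi_\nu^*(e)$ we get $\psi_\nu^*\le\varphi_\nu^*$. Theorem 3.1 therefore gives $\partial_n\psi_\nu\subset\bar\partial^*\langle\nu,h\rangle(0)$.

By $(\mathrm{RC}^*)$, the function $\sigma((\nu,\eta),\cdot)=\psi_\nu+\eta$ has infinite index for every nonzero $(\nu,\eta)\in\mathbb R^r\times N(Q,0)$. Let $B$ be given by Lemma 4.3 for this $\sigma$ and $C=\{0\}\times T(Q,0)$.

There is a positive function $\varepsilon(t)\to0$ such that, for small $t$, $|\nu|\le1$ and $|w|\le|v|+1$,

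$$\langle\nu,h(tw)\rangle/t\le\varphi_\nu(w)+\varepsilon(t).\tag{6}$$

Otherwise a convergent sequence of violating pairs $(\nu_j,w_j)$, with $t_j\to0^+$, would contradict (5) and the definition of $\varphi_\nu$. By (4) we may enlarge $\varepsilon(t)$ so that also $\operatorname{dist}(w,Q_t)\le\varepsilon(t)$ for $w\in T(Q,0)$ with $|w|\le|v|+1$.

Given $t_j\to0^+$, put $s_j=\varepsilon(t_j)^{1/2}$ and

$$G_j(u)=\Big(\frac{h(t_j(v+s_ju))}{t_js_j},\,u\Big),\qquad D_j=\{0\}\times s_j^{-1}(Q_{t_j}-v).$$

For large $j$, $u\in B$ and $|\nu|\le1$, inequality (6) gives

$$\langle(\nu,0),G_j(u)\rangle\le\varphi_\nu(v+s_ju)/s_j+s_j.$$

Together with (5), this yields conditions (a) and (b) of the lemma. Condition (c) holds because $v+s_ju\in T(Q,0)$ for $u\in T(Q,0)$.

Thus $t_j(v+s_ju_j)\in H\cap Q$ for some $u_j\in B$ and all large $j$. Since $(t_j)$ was arbitrary, $\operatorname{dist}(tv,H\cap Q)=o(t)$. □

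**Remark 4.4.**

(1) For $h$ differentiable at $x_0$, condition $(\mathrm{RC}^*)$ is the condition (RC) of [7]. We recover the formulas for the attainable and contingent cones in [7, Theorem 3.2].

(2) For Lipschitz $h$, formula (3) is a standard consequence of metric regularity, but $(\mathrm{RC}^*)$ does not imply metric regularity. The Lipschitz function

$$\omega(x)=x\big(2+\sin(3\log|x|)\big),\qquad\omega(0)=0,\tag{7}$$

has $\bar\partial^*(\nu\omega)(0)=\nu[1,3]$, although its local extrema accumulate at $0$.

(3) Formula (3) becomes false if $A$ is replaced by $T$ and the limit by $\liminf|h(x_0+tv)|/t$. On $Q=\mathbb R\times\mathbb C$, let $h(0,z)=z$ and, for $x\neq0$,

$$h(x,z)=z+e^{i\log|x|}\min\{|x|,\ x^2+2|z|+|x|\theta(x)\},\qquad\theta(x)=2\sin^2(\tfrac14\log|x|).$$

This map is Lipschitz near $0$. The exponential makes a full turn on each maximal interval where $\theta\ge1$. Hence $\bar d\langle\nu,h\rangle(0,(x,z))=\langle\nu,z\rangle+|\nu||x|$, and $(\mathrm{RC}^*)$ holds. For small zeros $t$ of $\theta$ we have $|h(t,0)|=t^2$. However, $H\subset\{|z|=|x|\}$, so $(1,0)\notin T(H,0)$.

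## 5. Optimality conditions with a convex set constraint

A *multiplier* is a nonzero $(\lambda,\mu,\nu)\in\mathbb R^p_+\times\mathbb R^{J_0}_+\times\mathbb R^r$. Its Lagrangian is

$$L=\langle\lambda,f\rangle+\sum_{j\in J_0}\mu_jg_j+\langle\nu,h\rangle.$$

The first two parts of the next theorem are of Fritz John type, and the third is of Kuhn–Tucker type.

**Theorem 5.1.** *Assume that:*

(a) *$Q$ is convex;*

(b) *$f$, $g$ and $h$ are continuous near $x_0$ and calm at $x_0$;*

(c) *$x_0$ is a weak local Pareto minimum of* (P).

*Put $k=p+|J_0|+r+\dim N(Q,x_0)-1$. Then:*

(i) *Some multiplier satisfies*

$$0\in\partial_kL(x_0)+N(Q,x_0),\tag{8}$$

*and hence $0\in\bar\partial^*L(x_0)+N(Q,x_0)$.*

(ii) *Some multiplier, possibly a different one, satisfies*

$$0\in\sum_{i=1}^p\lambda_i\partial_nf_i(x_0)+\sum_{j\in J_0}\mu_j\partial_ng_j(x_0)+\partial_n\langle\nu,h\rangle(x_0)+N(Q,x_0).\tag{9}$$

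(iii) *Suppose that $(\mathrm{RC}^*)$ holds and that some $u\in T(Q,x_0)$ satisfies $\bar d^*g_j(x_0,u)<0$ for all $j\in J_0$ and $\bar d^*\langle\nu,h\rangle(x_0,u)\le0$ for all $\nu$. Then $\lambda\ne0$ in* (9).

**Proof.** (i) Let $x_0=0$ and $F(x)=(f(x)-f(0),g_{J_0}(x),h(x),x)$. Put

$$C=\mathbb R_-^p\times\mathbb R_-^{J_0}\times\{0\}\times T(Q,0),$$

so that $\dim C^*=k+1$. For $y=(\lambda,\mu,\nu,\eta)\in\Lambda$, let $\sigma(y,\cdot)=\bar dL(0,\cdot)+\eta$. Take $t_j\to0^+$ and

$$G_j(v)=F(t_jv)/t_j,\qquad D_j=(-\infty,-t_j]^p\times\mathbb R_-^{J_0}\times\{0\}\times Q_{t_j}.$$

On any ball, these satisfy (a)–(c) of Lemma 4.3 once $j$ is large.

Suppose that $\operatorname{ind}\sigma(y,\cdot)\ge k+1$ for all $y\in\Lambda$. The lemma then gives points $x_j\to0$ of $H\cap Q$ with $g_{J_0}(x_j)\le0$ and $f_i(x_j)<f_i(0)$ for all $i$. The inactive constraints hold near $0$, so this contradicts minimality.

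Hence $\operatorname{ind}\sigma(y,\cdot)\le k$ for some $y\in\Lambda$, that is, $-\eta\in\partial_kL(0)$. Moreover $(\lambda,\mu,\nu)\ne0$, since a nonzero linear function has infinite index.

(ii) Repeat the argument with

$$\sigma(y,\cdot)=\sum_i\lambda_i\bar df_i(0,\cdot)+\sum_{j\in J_0}\mu_j\bar dg_j(0,\cdot)+\bar d\langle\nu,h\rangle(0,\cdot)+\eta.$$

This function is jointly upper semicontinuous and majorizes the previous one, so Lemma 4.3 applies in the same way. We obtain $0\in\partial_n\sigma(y,\cdot)$ for some $y\in\Lambda$, again with $(\lambda,\mu,\nu)\ne0$. Theorem 3.3 gives (9).

(iii) Suppose $\lambda=0$. Pairing (9) with $u$ and using Theorem 3.1 gives $\mu=0$. Then $(\mathrm{RC}^*)$ gives $\nu=0$, a contradiction. □

The proof of (ii) works for any grouping of the terms of $L$. In particular, the equalities can be taken one at a time.

The next result shows that the index in (8) is optimal.

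**Theorem 5.2.** *Let $p\ge1$ and $m,r,q\ge0$, with $k=p+m+r+q-1\ge1$. There is a program* (P) *with Lipschitz, positively homogeneous data, $Q$ a subspace, $|J_0|=m$ and $\dim N(Q,0)=q$, such that $0$ is a weak Pareto minimum and no multiplier satisfies $0\in\partial_{k-1}L(0)+N(Q,0)$.*

**Proof.** Write $x=(a,b,c,z)\in\mathbb R^{p-1}\times\mathbb R^m\times\mathbb R^r\times\mathbb R^q=\mathbb R^k$, and let

$$f(x)=\Big(-|x|-\sum_i a_i-\sum_j b_j,\ a\Big),\quad g(x)=b,\quad h(x)=c,\quad Q=\{z=0\}.$$

If $x$ is feasible and $a\le0$, then $f_1(x)=\|x\|_1-|x|\ge0$. So $0$ is a weak Pareto minimum.

For a multiplier and $\eta\in N(Q,0)$, we have $(L+\eta)(x)=\langle\xi,x\rangle-\lambda_1|x|$ for some $\xi$, with $(\lambda_1,\xi)\ne0$. If $|\xi|<\lambda_1$, the descent cone is $\mathbb R^k\setminus\{0\}$ and the index is $k$. Otherwise the descent cone meets the unit sphere in an open cap about $-\xi/|\xi|$ that omits $\xi/|\xi|$, and the index is infinite. □

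## 6. Optimality conditions with an arbitrary set constraint

The interior tangent cone $\operatorname{IT}(Q,x_0)$ consists of the vectors $v$ having a neighbourhood $V$ with $x_0+tV\subset Q$ for all small $t>0$. Requiring this only along a sequence $t_j\to0^+$ gives the larger cone $\operatorname{IT}_s(Q,x_0)$, used in [7, Theorem 5.1] for differentiable $h$.

**Theorem 6.1.** *Assume* (b) *and* (c) *of Theorem 5.1, and let $P\subset\operatorname{IT}(Q,x_0)$ be a nonempty open convex cone. Then parts* (i) *and* (ii) *of that theorem hold with $P^*$ in place of $N(Q,x_0)$, also in the definition of $k$.*

**Proof.** Exhaust $P$ by an increasing sequence of nonempty compact convex sets $E_j$. By compactness there are $t_j\to0^+$ with $x_0+t_jE_j\subset Q$. Repeat the proof of Theorem 5.1 with $E_j$ and $\operatorname{cl}P$ in place of $Q_{t_j}$ and $T(Q,0)$. □

**Remark 6.2.** Here $\operatorname{IT}$ cannot be replaced by $\operatorname{IT}_s$, even for Lipschitz data. With $\omega$ as in (7), let

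$$f(x)=-x_2,\qquad h(x)=\omega(x_1)-x_2,\qquad Q=\{0\}\cup(\{x_1>0\}\setminus H).$$

The only feasible point is $0$. By (3), $A(H,0)=\{0\}$, so $\operatorname{IT}_s(Q,0)=\{v_1>0\}$. The polar of this cone is $\mathbb R_-\times\{0\}$, while $\bar\partial^*L(0)=\nu[1,3]\times\{-\lambda-\nu\}$. For $\lambda\ge0$, the sum of these two sets contains $0$ only if $\lambda=\nu=0$.

## 7. Final remarks

When $f$ and $g$ are Lipschitz and $h$ is differentiable at $x_0$, inclusion (9) is the multiplier rule of [7, Theorem 6.1] with each $\bar\partial^*$ replaced by its subset $\partial_n$.

For Lipschitz $F$, the deconvolution is bounded above by the Michel–Penot derivative

$$F^\diamond(x_0,v)=\sup_w\limsup_{t\to0^+}\frac{F(x_0+tw+tv)-F(x_0+tw)}t.$$

Writing $\partial^\diamond$ for its subdifferential, we get $\partial_kL\subset\bar\partial^*L\subset\partial^\diamond L$ at $x_0$. So (8) implies the rule of [6] in $\mathbb R^n$.

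Each of these two inclusions gives a strict improvement. Consider minimizing $y$ subject to $F(x)-y=0$, with $F$ Lipschitz and $F(0)=0$. At the origin, each of the three rules forces $\lambda=\nu>0$, and so holds exactly when $0$ lies in the corresponding subdifferential of $F$.

- For $F=\omega$, letting $|w|\to\infty$ in the definition of $F^\diamond$ gives $\partial^\diamond F(0)=[2-\sqrt{10},2+\sqrt{10}]$. This contains $0$, but $\bar\partial^*F(0)=[1,3]$ does not.
- For $F(x)=\min\{2x_1,|x|\}-\frac34x_1$ on $\mathbb R^2$, Remark 3.4(2) gives $0\notin\partial_2F(0)$. The closure of this set contains $(\frac54,0)$ and $(-\frac14,\pm\frac{\sqrt3}2)$, so $0\in\bar\partial^*F(0)$.

There is no general inclusion between $\partial_n$ and the Mordukhovich subdifferential. For $-|x|$ on $\mathbb R$ they are $(-1,1)$ and $\{-1,1\}$ at the origin.

Finally, calmness cannot be omitted from Theorem 5.1. The origin minimizes $x_2$ subject to $(x_2-|x_1|)^{1/3}=0$. The cone $\{\bar dL(0,\cdot)<0\}$ is $\{v_2<|v_1|\}$ for $\nu>0$, is $\{v_2>|v_1|\}$ for $\nu<0$, and is $\{v_2<0\}$ for $\nu=0$. All three are contractible.
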